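# Weighted Graphs without a $p$-Laplacian Fourier Basis for Every $p\in(1,\infty)\setminus\{2\}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral graph neural networks rely on the eigenvectors of the Laplacian forming a basis. The spectral analysis of $p$-Laplacian based networks assumes the same of the nonlinear $p$-Laplacian. We prove that $p=2$ is the only exponent in $(1,\infty)$ whose eigenvectors span the signal space of every weighted graph. For each other exponent, there is a weighted path on which all eigenvectors lie in one hyperplane. There are also arbitrarily large weighted trees of maximum degree three on which the eigenvectors miss a fixed fraction of the dimensions and the $p$-Fourier transform has a kernel of linear dimension. Moreover, on weighted paths, the joint empirical distribution of $k$ eigenvectors with distinct eigenvalues can approximate any compactly supported symmetric law. In particular, such eigenvectors can be almost parallel. The results hold for the unnormalized operator, and for the degree-normalized operator when self-loops are allowed. The weights are specially chosen, and we give no bound on the size of the examples.

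## 1. Introduction

In this paper, we ask whether the graph $p$-Laplacian has enough eigenvectors to support a Fourier transform. For $p=2$, the spectral theorem gives an orthonormal eigenbasis, which is the starting point of spectral graph neural networks (GNNs) (Bruna et al., 2014). Fu et al. (2022) derived a message passing scheme from $p$-Laplacian regularization and explained its behavior on heterophilic graphs in spectral terms. They define a Fourier transform from $p$-eigenvectors and treat it as invertible, on the basis of an approximate $p$-orthogonality theorem of Luo et al. (2010).

A nonlinear operator cannot literally be diagonalized by a matrix. Its eigenvectors could still span, and a signal would then be determined by its spectral coefficients. There are good reasons to expect this. Min-max theory gives at least $N$ eigenlines on a graph with $N$ nodes, and they obey a nodal domain theorem (Tudisco & Hein, 2018). Some graphs have exponentially many eigenlines (Colbrook, 2026). On an interval with constant coefficients, the Dirichlet eigenfunctions do form a basis for every $p>1.09$ (Binding et al., 2006; Boulton & Lord, 2015).

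We show that on weighted graphs the expectation is false for every $p\in(1,\infty)\setminus\{2\}$, however close to $2$. For each such $p$, our contributions are the following.

(1) **No eigenbasis.** There is a weighted path whose $p$-eigenvectors do not span. The obstruction is local: attaching two copies of a fixed weighted path to one node of any graph destroys spanning (Theorem 1).

(2) **Linear loss of information.** On a family of weighted trees of maximum degree three, a fixed fraction of the signal space is invisible to the $p$-Fourier transform, even when all eigenvectors are used (Theorem 2).

(3) **Universality of eigenvectors.** On weighted paths, $k$ eigenvectors with distinct eigenvalues can approximate any compactly supported symmetric joint distribution. Hence $p$-orthogonality has no approximate form that is uniform over weighted graphs (Theorem 3).

(4) **A control-theoretic method.** We regard the coefficients along a path as controls acting on several solutions at once. The associated Lie algebra is three-dimensional when $p=2$ and infinite-dimensional otherwise (Proposition 1).

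We are not aware of an earlier graph whose $p$-eigenvectors were shown not to span, for any $p>1$. Related work, limitations and all proofs are in the Appendix.

## 2. Preliminaries and Background

**Notation.** Throughout, $1<p<\infty$. For $s>0$ we write $[x]^s=\operatorname{sgn}(x)|x|^s$, applied entrywise to vectors. We put $\phi(x)=[x]^{p-1}$ and $\psi=\phi^{-1}$. A weighted graph $\mathcal G$ has $N$ nodes and symmetric weights $w_{ij}$, which are positive on edges and zero elsewhere.

**Graph $p$-Laplacian.** We work with
$$(\Delta_pf)_i=\sum_j w_{ij}\,\phi(f_i-f_j).\tag{1}$$
Up to a constant factor, this is a special case of the degree-normalized operator of Fu et al. (2022). Take $W_{ij}=c\,w_{ij}^{2/p}$ for $i\ne j$ with $c>0$ small, and add self-loops $W_{ii}=1-\sum_{j\neq i}W_{ij}$. The degree matrix is then the identity, and their operator equals $c^{p/2}\Delta_p$.

**Definition 1** ($p$-Eigenvector). A vector $f\ne0$ is a $p$-eigenvector with eigenvalue $\lambda\in\mathbb R$ if $\Delta_pf=\lambda\phi(f)$.

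**Problem Formulation.** In the transform of Fu et al. (2022), the Fourier coefficients of a signal $x$ are the numbers $\langle\phi(f),x\rangle$, where $f$ is a $p$-eigenvector. We allow $f$ to range over all eigenvectors, variational or not.

**Definition 2** (Defect). For $s>0$, let
$$\operatorname{def}_s(\mathcal G)=N-\dim\operatorname{span}\{[f]^s: f\text{ is a }p\text{-eigenvector of }\mathcal G\}.$$

The eigenvectors span exactly when $\operatorname{def}_1=0$. The $p$-Fourier transform is injective exactly when $\operatorname{def}_{p-1}=0$. We ask whether these defects always vanish.

## 3. Graphs without a $p$-Fourier Basis

In this section, we rewrite the eigenvalue problem on a path as a product of planar maps and then state the results on spanning.

### 3.1. Transfer Framework

The construction passes through paths with node masses and potentials. Both are removed at the end.

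**Definition 3** (Chain). A *chain* with $n$ nodes consists of lengths $\ell_i\in\mathbb R$, potentials $V_i\in\mathbb R$ and masses $m_i\ge0$ for $1\le i\le n$, with $m_1>0$. For $\lambda\in\mathbb R$, start from $u_1=1$ and $J_0=0$, and set
$$J_i=J_{i-1}+(V_i-\lambda m_i)\phi(u_i),\qquad u_{i+1}=u_i+\ell_i\psi(J_i).\tag{2}$$
An *eigenvalue* is a zero of $u_{n+1}(\lambda)$, and its eigenvector is $(u_i(\lambda))_{i\le n}$. The chain is *positive* if all lengths and masses are positive. A *leg* is a positive chain with $V_i=0$ and $m_i=1$ for all $i$.

When the lengths are positive, put $w_i=\ell_i^{1-p}$ and $w_0=0$. Then (2) is equivalent to
$$w_{i-1}\phi(u_i-u_{i-1})+w_i\phi(u_i-u_{i+1})+V_i\phi(u_i)=\lambda m_i\phi(u_i).\tag{3}$$
To *attach* a leg at a node $o$ of a graph is to add a path of new nodes $1,\dots,n$, followed by $o$, with edge weights $w_1,\dots,w_n$.

The recursion (2) composes two families of maps of the state $(u,J)$:
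$$E_\ell(u,J)=(u+\ell\psi(J),\,J),\qquad P_V(u,J)=(u,\,J+V\phi(u)).$$
Both commute with the scalings $(u,J)\mapsto(tu,\phi(t)J)$, $t\in\mathbb R$.

The *slope* of a state with $u\ne0$ is $J/\phi(u)$. A *configuration* is a $k$-tuple of such states with distinct slopes. Its *list* is the sequence of its indices in order of decreasing slope.

**Proposition 1** (Simultaneous Steering). *Let $p\ne2$. Suppose that two configurations have lists $AB$ and $BA$, where either block may be empty. Suppose also that the first coordinates of their $j$-th states differ in sign exactly when $j\in B$. Then a single finite product of maps $E_\ell$ and $P_V$, with $\ell,V\in\mathbb R$, sends each state of the first configuration to the corresponding state of the second.*

The proof is in Appendix D.1. For $p=2$ the maps are linear, so the images of two independent states determine all the others. For $p\neq2$, Proposition 1 lets us choose the magnitudes of any number of solutions independently.

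### 3.2. Failure of Spanning

**Theorem 1** (No $p$-Fourier Basis). *Let $p\ne2$ and $s>0$. There is a leg with the following property. If two copies of it are attached at each of $r$ nodes of any weighted graph, then the resulting graph has $\operatorname{def}_s\ge r$. In particular, some weighted path has $\operatorname{def}_s\geq1$.*

The proof is in Appendix D.2. Together with the spectral theorem, Theorem 1 shows that three statements are equivalent:

- $p=2$;
- the $p$-eigenvectors of every weighted graph span $\mathbb R^N$;
- the $p$-Fourier transform of every weighted graph is injective.

**Remark 1** (The Number of Eigenvectors). A weighted path has exactly $N$ eigenlines, and their eigenvalues are distinct (Lemma 1). In Theorem 1, these $N$ lines are linearly dependent when $s=1$.

**Theorem 2** (Linear Defect). *For every $p\ne2$ there are $c_p>0$ and arbitrarily large weighted trees of maximum degree three with*
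$$\operatorname{def}_1\ge c_pN\qquad\text{and}\qquad\operatorname{def}_{p-1}\ge c_pN.$$

The proof is in Appendix D.3.

## 4. Spectral Consequences for $p$-Laplacian Based Networks

In this section, we describe what the $p$-Fourier transform misses and how eigenvectors can be positioned relative to each other.

**Spectral Filters.** For a single-channel signal $x$ and $\mu>0$, let $F^*(x)$ be the minimizer of
$$\sum_{i<j}w_{ij}|F_i-F_j|^p+\mu\|F-x\|_2^2 .$$
This is the target of $p$-Laplacian message passing.

**Corollary 1** (Invisible Signals). *On each tree of Theorem 2 there is a subspace of dimension at least $c_pN$ on which every $p$-Fourier coefficient vanishes. Each nonzero $x$ in it satisfies $\Delta_px\ne0$ and $F^*(x)\ne0$. Hence neither $\Delta_px$ nor $F^*(x)$ is a function, linear or nonlinear, of the $p$-Fourier coefficients of $x$.*

**Joint Distribution of Eigenvectors.** The exact dependence in Theorem 1 uses tuned weights. The next result holds on an open set of weights.

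**Theorem 3** (Universality). *Let $p\ne2$, $k\ge2$ and $\eta>0$. Let $\nu$ be a compactly supported probability measure on $\mathbb R^k$ that is invariant under $z\mapsto-z$, and let $\mathcal H$ be a finite set of continuous functions on $\mathbb R^k$. There is a weighted path with $p$-eigenvectors $f^{(1)},\dots,f^{(k)}$, whose eigenvalues are positive and distinct, such that*
$$\left|\frac1N\sum_{i=1}^Nh\big(f^{(1)}_i,\dots,f^{(k)}_i\big)-\int h\,d\nu\right|<\eta\qquad\text{for all }h\in\mathcal H.$$
*The conclusion persists under sufficiently small changes of the weights.*

**Corollary 2** (No $p$-Orthogonality). *Let $p\neq2$.*

1. *Let $s>0$, and let $\Gamma$ be a positive semidefinite $k\times k$ matrix with unit diagonal. On weighted paths, the matrix of cosines between $[f^{(1)}]^s,\dots,[f^{(k)}]^s$, for eigenvectors with distinct positive eigenvalues, comes arbitrarily close to $\Gamma$.*
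2. *Let $h:\mathbb R^2\to\mathbb R$ be continuous with $h(-z)=h(z)$. If $\sum_ih(f_i,g_i)=0$ for all eigenvectors $f,g$ with distinct positive eigenvalues on all weighted paths, then $h\equiv0$.*

Theorem 3 is proved in Appendix D.4, and the corollaries in Appendix D.5. Take $s=p-1$ and let $\Gamma$ be the all-ones matrix. Then any number of eigenvectors can have almost parallel images under $\phi$, whereas $p$-orthogonality asks for these images to be perpendicular.

**Remark 2** (Scope). The algorithm of Fu et al. (2022) never computes eigenvectors, so our results do not affect it or their experiments. They concern its interpretation as a filter in a $p$-eigenbasis.

## 5. Conclusion

Among exponents in $(1,\infty)$, only $p=2$ gives an eigenbasis on every weighted graph. For every other exponent, spanning already fails on a weighted path, and a fixed fraction of the spectral information can be lost on weighted trees of bounded degree. An analysis of $p$-Laplacian message passing that covers all weighted graphs therefore cannot rest on expansions in $p$-eigenvectors.

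---

# Appendix

## A. Related Work

**Spectra of Graph $p$-Laplacians.** The eigenvalue problem was studied by Amghibech (2003) and applied to clustering by Bühler & Hein (2009). Deidda et al. (2023) showed that the variational eigenvalues exhaust the spectrum of a forest. Colbrook (2026) proved that the full spectrum of any graph is finite and can be exponentially large. These results do not determine the span of the eigenvectors. Luo et al. (2010) obtained $p$-orthogonality up to a second-order Taylor expansion. Corollary 2 shows that the error in this statement is not uniformly small for any $p\ne2$.

**Bases on an Interval.** Binding et al. (2006), Boulton & Lord (2015) and Boulton & Melkonian (2015) proved basis theorems for generalized sines and cosines in ranges of $p$ around $2$. Their arguments use the fact that these functions are dilates of one profile, which fails for variable weights.

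**Tools.** Lemma 1 is a Prüfer angle argument of the kind used in half-linear oscillation theory (Došlý & Řehák, 2005). The Chow–Rashevskii theorem, and the reversal of a flow by recurrence in Lemma 2, are standard in geometric control (Agrachev & Sachkov, 2004). Steering many points with one control through Lie brackets appears in Agrachev & Sarychev (2020) and Cuchiero et al. (2020). We apply that idea to solutions of (2) with different eigenvalues.

## B. Discussions and Future Work

**Limitations.** The legs in Theorem 1 come from the intermediate value theorem, and we have no estimate of their length or of $c_p$. We do not treat $p=1$, unweighted graphs, or the degree-normalized operator without self-loops.

**Open Questions.** We do not know whether the eigenvectors span for generic weights, or whether their span can have dimension $o(N)$.

## C. Additional Results

We attach a sign to a chain through the determinant of its eigenvectors. Lemmas 2 and 3 will produce a chain of negative sign. Lemmas 4–6 turn it into a leg without changing the sign.

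### C.1. Counting Eigenvalues

Call a node *massive* if its mass is positive. Let $1=i_1<\dots<i_k$ be the massive nodes, and put $i_{k+1}=n+1$. For $1\le i<j\le n+1$, let $T(i,j)$ be the first coordinate of
$$E_{\ell_{j-1}}P_{V_{j-1}}\cdots P_{V_{i+1}}E_{\ell_i}(0,1).$$
This number does not depend on the masses. The chain is *regular* if $T(i_a,i_{a+1})\ne0$ for all $a\le k$. Its *orientations* are then
$$\varepsilon_a=\prod_{b<a}\operatorname{sgn}T(i_b,i_{b+1}),\qquad 1\le a\le k+1 .$$
Since $T(i,i+1)=\ell_i$, a positive chain is regular and all its orientations are $+1$.

**Lemma 1.**

1. *The function $u_{n+1}$ changes sign at each eigenvalue.*
2. *Let chains $C_t$ with $n$ nodes converge to a chain $C$. Fix a compact interval whose endpoints are not eigenvalues of $C$. Then $C_t$ eventually has as many eigenvalues there as $C$, and these eigenvalues and their eigenvectors converge to those of $C$.*
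3. *A regular chain has exactly $k$ eigenvalues. For $a\le k+1$, the sign of $u_{i_a}(\lambda)$ is $\varepsilon_a$ near $-\infty$ and $(-1)^{a-1}\varepsilon_a$ near $+\infty$.*

*Proof.* Write a nonzero state as $(u,\psi(J))=R(\cos\theta,-\sin\theta)$ with $R>0$. The maps $E_\ell$ and $P_V$ commute with scalings and are the identity at parameter zero. They therefore induce increasing homeomorphisms of the lifted angle $\theta\in\mathbb R$. These depend continuously on the parameter and commute with $\theta\mapsto\theta+\pi$.

The map $P_V$ fixes each point of $\mathcal Z=\pi/2+\pi\mathbb Z$. If $\theta\notin\mathcal Z$, then as $V$ decreases from $+\infty$ to $-\infty$, the image of $\theta$ increases strictly through the component of $\mathbb R\setminus\mathcal Z$ containing $\theta$.

Start at $\theta=0$ and let $\Theta(\lambda)$ be the final angle. Since $m_1>0$, it is strictly increasing in $\lambda$. It is also jointly continuous in $\lambda$ and the data. The eigenvalues are the solutions of $\Theta(\lambda)\in\mathcal Z$, which proves parts 1 and 2.

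For part 3, we show by induction that the angle just after node $i_a$ has limits in $\mathcal Z$ as $\lambda\to\pm\infty$, and that these limits differ by $a\pi$. For $a=1$ they are $\pm\pi/2$. The map from there to $i_{a+1}$ does not depend on $\lambda$, so the limiting angles on arrival still differ by $a\pi$. By regularity they lie outside $\mathcal Z$. If $a<k$, the next node sends them to the upper and lower endpoints of their components, respectively. The difference becomes $(a+1)\pi$.

Thus $\Theta(\pm\infty)$ lie outside $\mathcal Z$ and differ by $k\pi$, which gives $k$ eigenvalues. Just after node $i_a$, the limiting direction is $(0,\operatorname{sgn}u_{i_a})$ at $-\infty$ and $(0,-\operatorname{sgn}u_{i_a})$ at $+\infty$. The stated signs follow from the definition of $T$. ∎

By (3), a weighted path is the positive chain with unit masses, $\ell_N=1$, $V_N=-1$ and all other potentials zero. It therefore has exactly $N$ eigenlines, with distinct eigenvalues, and they vary continuously with the weights.

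**Definition 4** (Sign). For a regular chain with eigenvalues $\lambda_1<\dots<\lambda_k$, let
$$D_s=\det\big([u_{i_a}(\lambda_j)]^s\big)_{a,j\le k},\qquad \sigma_s=(-1)^{k(k-1)/2}\,\varepsilon_1\cdots\varepsilon_k\operatorname{sgn}D_s .$$

By Lemma 1, $D_s$ is continuous on the set of positive chains with $n$ nodes.

### C.2. Prescribing Values of Eigenvectors

**Lemma 2** (Positive Lengths Suffice). *Every $E_\ell$ with $\ell\le0$ is a locally uniform limit on $\mathbb R^2\setminus\{0\}$ of products $E_{\ell_r}P_{V_r}\cdots P_{V_1}E_{\ell_0}$ with all $\ell_i>0$.*

*Proof.* Let $\mathcal S$ be the closure of the set of these products. It is closed under composition, and it contains every $P_V$ and every $E_\ell$ with $\ell\ge0$. For $\delta>0$, consider
$$\dot u=\psi(J),\qquad \dot J=-\delta\phi(u).$$
This system conserves the $C^1$ function $(p-1)|J|^{p/(p-1)}+\delta|u|^p$. Each nonzero level set is a closed $C^1$ curve on which the vector field is continuous and nonzero. Solutions are therefore unique and periodic. By scaling, they all have the same period. Let $R_t^\delta$ be the flow.

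For $t>0$, the maps $(E_{t/r}P_{-\delta t/r})^r$ converge locally uniformly to $R^\delta_t$. Indeed, interpolate the iterates linearly and stop them when they leave a compact neighborhood of the true orbit. The resulting curves are equicontinuous, every limit solves the system, and uniqueness identifies the limit. The same argument applies to convergent sequences of initial states.

Hence $R^\delta_t\in\mathcal S$ for $t>0$, and by periodicity for all real $t$. The system with $\delta=0$ also has unique solutions, so $R^\delta_\ell\to E_\ell$ locally uniformly as $\delta\to0$. ∎

Call a chain *generic* if its lengths are positive and $T(i,j)\ne0$ for all $i<j$. Any chain with positive lengths becomes generic after an arbitrarily small change of its potentials. To see this, note that $T(i,i+1)\neq0$, and that $T(i,j+1)$ is strictly monotone in $V_j$ when $T(i,j)\ne0$. So we can choose $V_2,V_3,\dots$ in turn, avoiding finitely many values each time.

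For $0\le b\le k$, let $S_b$ change the signs of the coordinates $j>b$ in $\mathbb R^k$. A sequence $z_1,\dots,z_r\in(\mathbb R\setminus\{0\})^k$ with $r\ge k$ is *admissible* if:

- $z_1=(1,\dots,1)$;
- for each $a<r$, we have $\operatorname{sgn}z_{a+1}=S_{b_a}\operatorname{sgn}z_a$ for some $b_a$;
- the last $k-1$ of the numbers $b_a$ are $1,2,\dots,k-1$, in this order.

**Lemma 3** (Prescribed Values). *Let $p\ne2$, $k\ge2$ and $\eta>0$. Let $z_1,\dots,z_r$ be admissible, and let $M_1,\dots,M_r>0$. There is a generic chain with exactly $r$ massive nodes $i_1,\dots,i_r$, of masses $M_1,\dots,M_r$, that has eigenvalues $\lambda_1<\dots<\lambda_k$ satisfying*
$$|u_{i_a}(\lambda_j)-z_{a,j}|<\eta\qquad\text{for all }a,j.$$

*Proof.* We first obtain equality, with $\lambda_j=j$ and lengths of either sign. Give the massive nodes zero potential. The $a$-th massive node then lowers the slope of the $j$-th solution by $M_aj$. We prescribe the values $z_a$ there, together with the following incoming slopes. Put $a_0=r-k+1$.

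*Case $a=1$.* All incoming slopes are zero, and the outgoing list is $(1,\dots,k)$.

*Case $2\le a\le a_0$.* Put $b=b_{a-1}$. Choose distinct slopes in an interval shorter than $M_a$, with list $(b+1,\dots,k,1,\dots,b)$. The outgoing list is again $(1,\dots,k)$.

*Case $a=a_0+c-1$ with $2\le c<k$.* Choose the slopes $M_a\tau_j$, where
$$\tau_j=j+\frac jk\quad(j\le c),\qquad \tau_j=c+\frac{2c-j}{k}\quad(j>c).$$
The incoming list is $(c,\dots,k,c-1,\dots,1)$. The numbers $\tau_j-j$ are positive and increasing for $j\le c$, and negative and decreasing for $j>c$. So the outgoing list is $(c,\dots,1,c+1,\dots,k)$.

*Case $a=r$.* Choose the slopes $M_rj-1$. The incoming list is $(k,\dots,1)$, and all outgoing slopes equal $-1$.

For each $a<r$, the outgoing list at $a$ is $AB$ with $B=(b_a+1,\dots,k)$, and the next incoming list is $BA$. The signs change exactly on $B$. Proposition 1 therefore gives a massless segment joining the two configurations. Finish with an edge of length $1$, which sends each state of slope $-1$ to $u=0$. Then $1,\dots,k$ are eigenvalues, with the prescribed values.

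Now replace each edge of nonpositive length by a massless segment from Lemma 2, and perturb the potentials to make the chain generic. The functions $u_{i_a}(\lambda)$ and the terminal value change arbitrarily little on $[0,k+1]$. The $k$ zeros persist because they are sign changes. ∎

### C.3. Adding Masses

**Lemma 4.** *Let $C$ be a generic chain with $\sigma_s(C)\neq0$. Giving one massless node a sufficiently small positive mass does not change $\sigma_s$.*

*Proof.* Give mass $t$ to a node $b$ with $i_a<b<i_{a+1}$, and let $t\to0$. The new chain is generic, so it has $k+1$ eigenvalues. By Lemma 1, $k$ of them converge to the old ones, and the remaining one satisfies $|\lambda_t|\to\infty$. Divide its eigenvector by its maximum norm and call the result $f$.

By (3), $f_i\to0$ at every old massive node. We claim that $|f_b|$ stays bounded away from zero. Otherwise, some nonzero limit of $f$ would vanish at $b$, at all old massive nodes and at $n+1$, and would satisfy (3) at the remaining nodes. Between two consecutive such zeros $i<j$, it would be a multiple of the solution defining $T(i,j)$. Since $T(i,j)\ne0$, it would vanish identically, a contradiction.

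Let $\varepsilon'$ be the orientation of $b$ in the new chain. The function $u_b(\lambda)$ does not depend on $t$. By Lemma 1, the sign of $f_b$ is therefore $\varepsilon'$ if $\lambda_t<0$, and $(-1)^a\varepsilon'$ if $\lambda_t>0$.

The old orientations $\varepsilon_{a+1},\dots,\varepsilon_{k+1}$ are all multiplied by one sign $\chi$. Fix $\lambda_*$ below the old spectrum. For small $t$, the terminal value has sign $\varepsilon_{k+1}$ at $\lambda_*$ and sign $\chi\varepsilon_{k+1}$ near $-\infty$. Hence $\chi=-1$ exactly when $\lambda_t<0$.

Expand the new determinant along the column $[f]^s$. Only the entry in row $a+1$ survives in the limit, and its minor tends to $D_s(C)\neq0$.

- If $\lambda_t<0$, this column is first. The sign of the determinant is multiplied by $(-1)^a\varepsilon'$, and the product of the orientations by $(-1)^{k-a}\varepsilon'$.
- If $\lambda_t>0$, this column is last. The sign of the determinant is multiplied by $(-1)^{a+k}(-1)^a\varepsilon'$, and the product of the orientations by $\varepsilon'$.

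In both cases the total factor is $(-1)^k$. It cancels the change in the prefactor of Definition 4. ∎

### C.4. Removing Potentials

Call a positive chain *clean* if the numbers $d_a=w_a/m_a$ are distinct and no eigenvector has a zero entry.

Every positive chain is a limit of clean ones. First perturb the masses to separate the $d_a$. The functions $u_1,\dots,u_n$ have finitely many zeros and do not depend on $V_n$. Each such zero $\lambda$ is an eigenvalue for at most one value of $V_n$. Indeed, $u_{n+1}(\lambda)$ is strictly monotone in $V_n$ if $u_n(\lambda)\ne0$, and is nonzero if $u_n(\lambda)=0$. A small change of $V_n$ thus suffices.

Let $C$ be clean with $n$ nodes, let $0<\rho\le1$, and let $\Lambda$ be large. Put
$$M_a=\frac{\rho^{-p(a-1)}m_a}{1+\rho},\qquad q_a=\frac{V_a}{m_a},\qquad h_a=\frac{1+\rho}{\psi(M_a(\Lambda+q_a))}.$$
Define a chain $C(\rho,\Lambda)$ with zero potentials and nodes $1',1'',\dots,n',n''$. The nodes $a'$ and $a''$ have masses $M_a$ and $\rho^{1-p}M_a$, and the edge between them has length $h_a$. The edge after $a''$ has length $\rho^{ap/(p-1)}\ell_a$.

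**Lemma 5.** *Let $C$ be clean.*

1. *Fix $\rho$ and an eigenvalue $\zeta$ of $C$. As $\Lambda\to\infty$, the chain $C(\rho,\Lambda)$ has an eigenvalue $\Lambda+\zeta+o(1)$. The entries of its eigenvector at $a'$ and $a''$ tend to $(-\rho)^{a-1}u_a(\zeta)$ and $(-\rho)^au_a(\zeta)$.*
2. *If $\sigma_s(C)\ne0$, then $\sigma_s(C(\rho,\Lambda))=\sigma_s(C)$ for $\rho$ small enough and then $\Lambda$ large enough.*

*Proof.* **Part 1.** Let $\lambda=\Lambda+\zeta$ with $\zeta$ bounded. Suppose that a state $(u,J)$ with $u\ne0$ enters $a'$, and put $\xi=\zeta-q_a-J/(M_a\phi(u))$. The value at $a''$ is
$$\hat u=u-(1+\rho)\,u\,\psi\Big(1+\frac{\xi}{\Lambda+q_a}\Big),$$
so
$$\phi(\hat u)=-\rho^{p-1}\phi(u)\Big(1+\frac{(1+\rho)\xi}{\rho\Lambda}+O(\Lambda^{-2})\Big).$$
The second coordinate on leaving $a''$ is $J-\lambda M_a\phi(u)-\lambda\rho^{1-p}M_a\phi(\hat u)$. Hence the map through the pair converges, locally uniformly for $u\ne0$, to
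$$(u,J)\longmapsto\Big(-\rho u,\ -\rho^{-1}\big(J+(1+\rho)M_a(q_a-\zeta)\phi(u)\big)\Big).$$

Now let $\zeta$ range over a small neighborhood of an eigenvalue of $C$, on which no $u_a(\zeta)$ with $a\le n$ vanishes. Substitute the chosen masses and lengths. By induction, the state entering $a'$ converges uniformly to
$$\big((-\rho)^{a-1}u_a(\zeta),\ (-\rho)^{1-a}J_{a-1}(\zeta)\big).$$
The terminal value converges to $(-\rho)^nu_{n+1}(\zeta)$, which changes sign. This proves part 1.

**Part 2.** As $\Lambda\to\infty$, we have $h_a\to0$. By Lemma 1, $n$ further eigenpairs converge to those of the chain $C_\rho$ obtained by merging each pair $a',a''$. Together with part 1, this accounts for all $2n$ eigenvalues.

In the limiting matrix, subtract row $a'$ from row $a''$ for every $a$, and then move all rows $a'$ to the top. The permutation has sign $(-1)^{n(n-1)/2}$, and the result is block triangular. Its first diagonal block is the matrix of $C_\rho$. Its second is the matrix of $C$, with row $a$ multiplied by a number of sign $(-1)^a$. So the limiting determinant has sign
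$$(-1)^n\operatorname{sgn}D_s(C_\rho)\operatorname{sgn}D_s(C)=(-1)^n\sigma_s(C_\rho)\sigma_s(C).$$
The prefactor for $2n$ nodes is also $(-1)^n$. It remains to show that $\sigma_s(C_\rho)=1$ for small $\rho$.

The chain $C_\rho$ has weights $\rho^{-ap}w_a$ and masses $c\rho^{-ap}m_a$, where $c>0$ does not depend on $a$. With $\kappa=c\lambda$, its equations are
$$\rho^pw_{a-1}\phi(v_a-v_{a-1})+w_a\phi(v_a-v_{a+1})=\kappa m_a\phi(v_a).$$
As $\rho\to0$, the solution with $v_1=1$ converges, locally uniformly in $\kappa$, to
$$v_a(\kappa)=\prod_{b<a}\big(1-\psi(\kappa/d_b)\big).$$
The terminal value changes sign at each $d_j$, so the $n$ rescaled eigenvalues converge to these numbers.

The matrix $([v_a(d_j)]^s)_{a,j}$ is triangular with nonzero diagonal. Each pair $b<a$ with $d_b<d_a$ contributes a minus sign to the diagonal. Each pair $b<a$ with $d_b>d_a$ contributes a minus sign when the columns are sorted by eigenvalue. The total sign is $(-1)^{n(n-1)/2}$, as required. ∎

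### C.5. Splitting Nodes

**Lemma 6.** *Let $C$ be a positive chain with zero potentials and $\sigma_s(C)\ne0$. Replace a node $b$ by two nodes of positive masses $m'$ and $m''$, with $m'+m''=m_b$, joined by an edge of length $h$. For small $h>0$, the sign $\sigma_s$ is unchanged.*

*Proof.* Multiplying (3) by $u_i$ and summing shows that all eigenvalues are positive. As $h\to0$, Lemma 1 shows that $n$ eigenvectors converge to the old ones with the entry at $b$ repeated. The remaining eigenvalue tends to $+\infty$. Divide its eigenvector by its maximum norm and call the result $f$.

By (3), $f_i\to0$ away from the two new nodes $b$ and $b+1$. Adding the equations at these two nodes eliminates the short edge and gives
$$m'\phi(f_b)+m''\phi(f_{b+1})\to0.$$
So $f_b$ and $f_{b+1}$ have opposite signs and stay bounded away from zero. Since $u_b(\lambda)$ does not depend on $h$, Lemma 1 gives $\operatorname{sgn}f_b=(-1)^{b-1}$.

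Subtract row $b$ from row $b+1$ in the determinant. The first $n$ entries of the new row tend to zero. Its last entry has sign $(-1)^b$ and stays bounded away from zero, and the corresponding minor tends to $D_s(C)$. The sign of the determinant is thus multiplied by $(-1)^b(-1)^{b+n}=(-1)^n$. This cancels the change in the prefactor. ∎

## D. Proof of Theorems

### D.1. Proof of Proposition 1

We use the Chow–Rashevskii theorem in the following form (Agrachev & Sachkov, 2004, Chapter 5). Suppose that smooth vector fields on a connected manifold, together with their iterated brackets, span every tangent space. Then any two points are joined by finitely many arcs of their flows, run forward or backward.

**Brackets.** On the quadrant $u,J>0$, use the coordinates $x=\psi(J)/u$ and $y=\log u$. For $\alpha\in\mathbb R$, put
$$L_\alpha=x^{\alpha+1}\partial_x-\frac{\alpha+p-1}{p}\,x^\alpha\partial_y .$$
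The flow $E_\ell$ satisfies $\dot x=-x^2$ and $\dot y=x$, so its generator is $-L_1$. The flow $P_V$ satisfies $\dot x=x^{2-p}/(p-1)$ and $\dot y=0$, so its generator is $L_{1-p}/(p-1)$. Direct differentiation gives
$$[L_\alpha,L_\beta]=(\beta-\alpha)L_{\alpha+\beta}.$$
The generated Lie algebra therefore contains $L_\gamma$, where $\gamma=2-p\ne0$. For integers $r\ge0$,
$$[L_\gamma,L_{1+r\gamma}]=(1+(r-1)\gamma)L_{1+(r+1)\gamma},$$
$$[L_\gamma,L_{1-p+r\gamma}]=(r\gamma-1)L_{1-p+(r+1)\gamma}.$$
The first coefficient never vanishes when $1<p<2$, and the second never vanishes when $p>2$. In either case, the algebra contains $L_\alpha$ for infinitely many $\alpha$.

**Rank.** Let the fields act simultaneously on the connected manifold
$$\Omega=\{(x_j,y_j)_{j\le k}:0<x_1<\dots<x_k\}.$$
Suppose that a covector $\sum_j(a_j\,dx_j+b_j\,dy_j)$ annihilates the algebra at some point. Then
$$\alpha\longmapsto\sum_{j=1}^k x_j^\alpha\Big(a_jx_j-b_j\frac{\alpha+p-1}{p}\Big)$$
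has infinitely many real zeros. By Rolle's theorem, a nontrivial combination of $k$ distinct real exponentials with affine coefficients has at most $2k-1$ real zeros. Hence all $a_j$ and $b_j$ vanish. So any two points of $\Omega$ are related by a product of maps $E_\ell$ and $P_V$.

**Equal lists and signs.** Suppose first that $B$ is empty. The maps are odd, so we may assume that all first coordinates are positive. For large $V$, the map $P_V$ makes all slopes positive and preserves their order. After relabeling, both configurations then lie in $\Omega$, and the claim follows.

**General case.** By the case just proved, we can move the first configuration so that $x_j>-1$ for $j\in A$ and $x_j<-1$ for $j\in B$. The map $E_1$ sends $u$ to $u(1+x)$ and $x$ to $x/(1+x)$. It changes the signs exactly on $B$ and produces the list $BA$. One more application of the previous case reaches the second configuration. ∎

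### D.2. Proof of Theorem 1

**A chain of negative sign.** Let $z_1,z_2,z_3$ be the rows of $[Z]^{1/s}$, where
$$Z=\begin{pmatrix}1&1&1\\1&-9&-1\\2&-2&1\end{pmatrix},\qquad\det Z=2 .$$
This sequence is admissible with $k=r=3$. Lemma 3 gives a generic chain with three massive nodes whose matrix in Definition 4 is as close to $Z$ as we wish. In particular, we can take $D_s>0$ and keep the signs of all entries.

Apply Lemma 1 to the initial segments of this chain. The function $u_{i_2}$ has exactly one zero, and $u_{i_3}$ has exactly two. The signs in $Z$ place all these zeros above $\lambda_1$. Hence both functions are positive near $-\infty$, and $\varepsilon_2=\varepsilon_3=1$. It follows that $\sigma_s=-1$.

**A leg of negative sign.** Apply Lemma 4 to the massless nodes one at a time. This gives a positive chain with $\sigma_s=-1$. Perturb it to a clean chain, and remove the potentials by Lemma 5.

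Next, perturb the masses to rational numbers and multiply them by a common denominator. The multiplication rescales the eigenvalues and leaves the eigenvectors unchanged. Repeated use of Lemma 6 now splits every node into nodes of unit mass. We obtain a leg with $\sigma_s=-1$. Let $n$ be its number of nodes.

**A singular leg.** A chain with one node of mass $n$, zero potential and a positive length has $\sigma_s=1$. Splitting it by Lemma 6 gives a leg with $n$ nodes and $\sigma_s=1$. The legs with $n$ nodes form the connected set $(0,\infty)^n$, on which $D_s$ is continuous. Hence some leg has $D_s=0$. For this leg there is $y\in\mathbb R^n\setminus\{0\}$ such that
$$\sum_{i=1}^ny_i\,[u_i(\lambda)]^s=0\qquad\text{whenever }u_{n+1}(\lambda)=0.\tag{4}$$

**Attaching two copies.** Attach two copies of this leg at a node $o$. Let $x$ equal $y$ on the first copy, $-y$ on the second, and zero elsewhere.

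Let $f$ be any eigenvector of the whole graph, with eigenvalue $\lambda$. Let $t$ and $t'$ be its values at the two free ends. By (2) and scaling, its restrictions to the two copies are $t\,u(\lambda)$ and $t'u(\lambda)$, and
$$t\,u_{n+1}(\lambda)=f_o=t'u_{n+1}(\lambda).$$
If $u_{n+1}(\lambda)\neq0$, then $t=t'$, so $\langle x,[f]^s\rangle=0$. If $u_{n+1}(\lambda)=0$, the same conclusion follows from (4).

The vectors $x$ belonging to different pairs of legs have disjoint supports. Thus $r$ pairs give $\operatorname{def}_s\ge r$. Attaching one pair to a single node gives a path. ∎

### D.3. Proof of Theorem 2

Take the legs of Theorem 1 for $s=1$ and $s=p-1$, with $n$ and $n'$ nodes. For $r\geq2$, choose a tree of maximum degree three with $2r$ leaves and at most $4r$ nodes. Attach a pair of legs of the first kind at each of $r$ leaves, and a pair of the second kind at each of the other $r$ leaves.

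The maximum degree is still three, and both defects are at least $r$. Since $N\le r(4+2n+2n')$, we may take $c_p=1/(4+2n+2n')$. ∎

### D.4. Proof of Theorem 3

Write $\bar h(z)=(h(z)+h(-z))/2$, so that $\int\bar h\,d\nu=\int h\,d\nu$. For a chain with $k$ selected eigenvalues, put
$$\mathcal A_h=\frac{\sum_im_i\,\bar h(u_i(\lambda_1),\dots,u_i(\lambda_k))}{\sum_im_i}.$$

**A chain with the right averages.** Approximate the finitely many integrals $\int\bar h\,d\nu$ by those of a finitely supported probability measure whose atoms have no zero coordinate. The maps $S_b$ generate all sign changes. We can therefore include these atoms in an admissible sequence by inserting auxiliary points of $\{\pm1\}^k$.

Use the probabilities of the atoms as their masses, and give the auxiliary points very small masses. Lemma 3 yields a chain with $k$ distinct eigenvalues for which every $\mathcal A_h$ is as close to $\int h\,d\nu$ as we wish.

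**Reduction to a leg.** Each of the following steps keeps $k$ distinct selected eigenvalues and can be made to change every $\mathcal A_h$ arbitrarily little.

1. Give the massless nodes small positive masses, and perturb to a clean chain. The selected eigenvectors converge by Lemma 1.
2. Apply part 1 of Lemma 5 with $\rho=1$. Each node becomes two nodes of half its mass. In the limit, they carry its vector of $k$ values with opposite signs, and $\bar h$ is even.
3. Make the masses rational and multiply them by a large common denominator. Split the nodes into unit masses joined by short edges. The selected eigenvectors again converge by Lemma 1.

The result is a leg with $n$ nodes, where $n$ is as large as we wish. Its eigenvalues are positive.

**Reflection.** Attach two copies of the leg to a single node. Let $f^{(j)}$ equal $u(\lambda_j)$ on one copy, $-u(\lambda_j)$ on the other, and zero at the center. The two terms of (1) at the center cancel, so $f^{(j)}$ is an eigenvector of the resulting path. The empirical average of $h$ is
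$$\frac{2n\mathcal A_h+h(0)}{2n+1}.$$
This is within $\eta$ of $\int h\,d\nu$ once the earlier errors are small and $n$ is large. The eigenpairs of a path vary continuously with the weights, so the strict inequalities persist under small perturbations. ∎

### D.5. Proof of Corollaries 1 and 2

**Corollary 1.** Take the orthogonal complement of all the vectors $\phi(f)$. By Theorem 2, its dimension is at least $c_pN$. The constant vector is an eigenvector, so each nonzero $x$ in this complement has sum zero and is not constant. Since the tree is connected,
$$\langle x,\Delta_px\rangle=\sum_{i<j}w_{ij}|x_i-x_j|^p>0.$$
The optimality condition $p\Delta_pF^*+2\mu(F^*-x)=0$ shows that $F^*(x)=0$ only when $x=0$. Finally, $x$ has the same Fourier coefficients as the zero signal, for which $\Delta_p$ and $F^*$ both vanish. ∎

**Corollary 2.** For part 1, write $\Gamma=BB^\top$ and let $\xi$ be uniform on $\{\pm1\}^k$. Apply Theorem 3 to the law of $[B\xi]^{1/s}$ and the functions $h_{ij}(z)=[z_i]^s[z_j]^s$. Their integrals are $\Gamma_{ij}$, so the cosines approach $\Gamma$ as $\eta\to0$.

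For part 2, fix $z\in\mathbb R^2$ and apply Theorem 3 to $\nu=(\delta_z+\delta_{-z})/2$. This gives $|h(z)|<\eta$ for every $\eta>0$, so $h(z)=0$. ∎
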